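# A Square-Root Law for Sequential Signal Mixing Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Signal Mixing Aggregation (SSMA) separates multisets of $n$ vectors in $\mathbb R^d$ by convolving them on an array with about $n^2d$ entries. This guarantee concerns worst-case inputs and exact arithmetic. We ask how much mixing, padding and precision a *typical* neighborhood needs, and find that $\sqrt n$ governs all three.

The first $nd+1$ entries of the array, which mix only $O(\sqrt n)$ neighbors at a time, determine almost every multiset. This count is optimal up to one entry. An array padded for only $O(\sqrt n)$ neighbors also suffices. For small Gaussian features, the condition number of SSMA is $\exp(\tilde\Theta(\sqrt n))$ in every dimension $d\ge2$. For features of unit scale and at least logarithmic dimension, geometric-mean normalization makes the condition number polynomial, already with $O(nd\log^{3/2}(nd))$ entries. It is superpolynomial without the normalization, at small scale, or in low dimension.

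## 1 Introduction

Message passing graph neural networks compress each neighborhood into a vector of fixed size. Keren Taraday, David and Baskin [1] proposed SSMA, which does so by circular convolution. It encodes each neighbor as a polynomial $x_i(z)$ and computes the coefficients of
$$p_X(t,z)=\prod_{i=1}^n\big(t-x_i(z)\big),$$
a vector version of the DeepSets polynomial [2]. By unique factorization, these coefficients determine the multiset.

The authors name two limitations: the array grows quadratically in $n$, and the product must be normalized. They handle the first by reducing the neighborhood to a few slots, and the second by taking geometric means of the Fourier magnitudes. Their separation theorem does not say what a small array retains about a large neighborhood, or how numerically stable separation is. This suggests the following question.

> How much of the generalized DeepSets polynomial, and how much precision, does a typical neighborhood need?

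For scalar features, all $n$ coefficients are needed and recovery is exponentially ill conditioned. Vector features behave differently. The $k$-th row of the array has about $kd$ entries, so the top $O(\sqrt n)$ rows have as many entries as the input. We prove that this count gives the true threshold for separation, and that it also governs conditioning when the features are small. With suitable scaling and normalization, a different mechanism removes the ill-conditioning.

**Contributions.**

1. We show that the first $nd+1$ entries separate almost every neighborhood. So does a convolution padded for about $\sqrt{2nd/(d-1)}$ neighbors instead of $n$.
2. We determine the logarithm of the condition number at small Gaussian inputs, up to logarithmic factors, for all $d\ge2$.
3. We prove that normalized SSMA is polynomially conditioned at unit scale on an array of nearly linear size. We show that the normalization, the scale and the dimension each matter.

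## 2 Preliminaries and related work

Throughout, $n\ge3$, $d\ge2$, $N=nd$ and $\ell=\log N$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde\Theta$ hides powers of $\ell$. We identify a vector with the polynomial of degree less than $d$ that has it as coefficient vector. We write $|x|$ for its Euclidean norm and $\|x\|_\infty$ for its maximum modulus on the unit circle.

For $X=(x_1,\dots,x_n)$, expand
$$p_X(t,z)=\sum_{k=0}^n(-1)^kE_k(z)\,t^{n-k}.$$
For $k\ge1$, *row $k$* consists of the $k(d-1)+1$ coefficients of $E_k$. It is a sum of products of $k$ distinct neighbors, so its order of neighbor mixing is $k$. We list the entries row by row, starting each row at $z^0$. The top $r$ rows have
$$m_r=r+(d-1)\,r(r+1)/2$$
entries. Define
$$r_*=\min\{r:m_r>nd\}=\sqrt{2nd/(d-1)}+O(1).$$
Then $3\le r_*\le\min\{n,\lceil2\sqrt n\rceil\}$.

Let $\mu_a$ be the set of $a$-th roots of unity. Up to a Fourier transform, running SSMA on an $a\times b$ array, with $a\ge2$ and $b\ge d$, gives
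$$F_{a,b}(X)=\big(p_X(t,z)\big)_{(t,z)\in\mu_a\times\mu_b}.$$
The *full array* of [1] has $a=n+1$ and $b=n(d-1)+1$. On a smaller array, the coefficients wrap around. The *normalized* aggregator $G_{a,b}$ replaces each value $p$ by $|p|^{1/n}e^{\mathrm i\arg p}$, as in [1].

The *condition number* $\kappa$ at $X$ is the ratio $\sigma_{\max}/\sigma_{\min}$ of the extreme singular values of the derivative. The Fourier transform does not change it. *Gaussian features of scale $s$* have independent $\mathcal N(0,s^2/d)$ entries. A union bound on a fine grid and Bernstein's inequality give the standard estimate
$$\max_i\|x_i\|_\infty\le Cs\sqrt\ell\quad\text{with probability at least }1-1/N. \tag{1}$$

Generic choices of $2nd+1$ invariants separate all multisets [3, 4]. A dimension count lowers this to $nd+1$ for almost all multisets, but it says nothing about a prescribed list of invariants. The classical explicit generators of the field of multisymmetric functions have degree up to $n$ [5]. Even for scalars, generic recovery from $n+1$ prescribed power sums was posed as a conjecture in [6].

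The closest identifiability results concern secant varieties [7, 8, 9] and sums of powers of binary forms [10]. They allow free weights, and the general identifiability criterion of [8] requires nondefectivity with one extra summand. Here the weights are fixed, many powers occur together, and there is only one spare equation. Our proof uses toric degeneration in the spirit of [11], the tangent-space comparison of [7], and the monodromy method of [12].

On the numerical side, no differentiable multiset representation is globally bi-Lipschitz [1, 13], and Hölder stability is studied in [14]. The ill-conditioning of real Vandermonde systems is classical [15]. Singular-value bounds for power sums of random polynomials appear in [16], for many variables and fixed exponents. We know of no earlier bounds on the condition number of SSMA.

## 3 On the mixing order needed for separation

In the worst case, the last row is necessary. Two real-rooted polynomials in $t$ may differ only in their constant term, and their roots are then constant features that agree on all earlier rows. Such inputs turn out to be exceptional.

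**Theorem 3.1.** *Fix $a\ge r_*$ and $b\ge r_*(d-1)+1$. For every $X$ outside a proper algebraic subset of $\mathbb R^{n\times d}$, each of the following determines the multiset $X$ among all multisets of $n$ vectors:*

*(a) the first $nd+1$ entries of the array, which lie in its top $r_*$ rows;*

*(b) the wrapped array $F_{a,b}(X)$, or equivalently $G_{a,b}(X)$.*

*No polynomial map with fewer than $nd$ real outputs has this property.*

Thus the mixing order that SSMA needs for almost every input is $r_*$ or $r_*-1$. Part (b) says that an array sized for $r$ neighbors separates almost all neighborhoods of about $r^2(d-1)/(2d)$ neighbors.

The idea is that a second solution would impose a linear relation among the critical points of a generic test function. Monodromy permutes these points doubly transitively, which rules out such a relation. The proof is given in Appendices A.1 and A.2.

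## 4 The conditioning of SSMA

For a perturbation $\delta=(\delta_1,\dots,\delta_n)$, put
$$u_\delta(t,z)=\sum_i\frac{\delta_i(z)}{t-x_i(z)},\qquad R_k(z)=\sum_i\delta_i(z)\,x_i(z)^k.$$
Where $p_X$ does not vanish, the derivatives of the two aggregators are
$$dF\,\delta=-p_Xu_\delta,\qquad dG\,\delta=-G\cdot\Big(\tfrac1n\operatorname{Re}u_\delta+\mathrm i\operatorname{Im}u_\delta\Big). \tag{2}$$

### 4.1 Warm-up: small features hide perturbations

**Proposition 4.1.** *Suppose that $\nu\ge1$ of the neighbors satisfy $\|x_i\|_\infty\le1/2$, and that $p_X$ has no zero on $\mu_a\times\mu_b$. Then both $F_{a,b}$ and $G_{a,b}$ have*
$$\kappa\ge\frac{2^{\sqrt{2\nu}}}{4n^{3/2}}.$$

*Proof.* Let $r=\lfloor\sqrt{2\nu}\rfloor-1$. Then $m_r\le dr(r+1)/2<\nu d$. Hence some real $\delta\neq0$, supported on these neighbors, satisfies $R_0=\dots=R_{r-1}=0$. Expanding in powers of $1/t$ gives
$$u_\delta=\sum_i\Big(\frac{x_i}t\Big)^r\frac{\delta_i}{t-x_i}.$$
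Let $w=|p_X|$ for $F$ and $w=|p_X|^{1/n}$ for $G$. By (2), the derivative in any direction $\delta'$ has norm between $\|wu_{\delta'}\|_2/n$ and $\|wu_{\delta'}\|_2$. Therefore
$$\sigma_{\min}|\delta|\le2^{-r}\sum_i\Big\|\frac{w\delta_i}{t-x_i}\Big\|_2\le2^{-r}n\,\sigma_{\max}\sum_i|\delta_i|\le2^{-r}n^{3/2}\sigma_{\max}|\delta|.\qquad\square$$

For $d=1$, the same argument allows $r=\nu-1$, so the loss is exponential in $\nu$.

### 4.2 The square-root exponent is sharp

**Theorem 4.2.** *Let the features be Gaussian of scale $s\in[N^{-2},1]$. With probability at least $1-C/N$, the derivative of the coefficient array of $p_X$ satisfies*
$$\sigma_{\min}\ge\exp(-C\sqrt n\,\ell^4).$$
*If also $s\le c/\sqrt{n\ell}$, then with the same probability the full array satisfies*
$$\frac{2^{\sqrt{2n}}}{4n^{3/2}}\le\kappa\le\exp(C\sqrt n\,\ell^4).$$

Passing from scalars to pairs therefore changes the exponent from $n$ to $\sqrt n$. Further coordinates do not improve it.

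The proof, in Appendix A.3, uses two arguments that meet near $d=\sqrt n$. For small $d$, one nearly invisible perturbation produces $d$ others under multiplication by powers of $z$, and this contradicts a determinant estimate. For large $d$, every neighbor is among the largest $\tilde O(\sqrt n)$ neighbors at many frequencies, where its perturbation can be read off.

### 4.3 What does normalization change?

At unit scale, the curve $z\mapsto x_i(z)$ crosses the unit circle many times. Each crossing is a pole of $u_\delta$ next to the sampling grid. In the plain convolution, the factor $p_X$ in (2) has an exponential range that masks these poles. The geometric mean removes that range.

**Theorem 4.3.** *Let the features be Gaussian of scale $1$. Suppose that*
$$d\ge C\ell,\qquad C\sqrt n\,\ell\le a\le N^2,\qquad Cd\sqrt{n\ell}\le b\le N^2$$
*for a sufficiently large constant $C$. With probability at least $1-C/N$, the normalized aggregator $G_{a,b}$ has $\kappa\le N^C$.*

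The smallest such array has $O(nd\log^{3/2}N)$ entries. By Theorem 3.1(b), it also separates $X$ from every other multiset almost surely. The next proposition shows what happens when an ingredient is removed.

**Proposition 4.4.** *Each statement below holds with probability at least $1-C/n$.*

*(a) Under the hypotheses of Theorem 4.3, the unnormalized $F_{a,b}$ has $\kappa\ge N^{-C}\exp(c\min\{n,d\log d\})$.*

*(b) At scale $s\le c/\sqrt\ell$, any given $G_{a,b}$ has $\kappa\ge2^{\sqrt{2n}}/(4n^{3/2})$.*

*(c) At scale $1$ with $d\le c\log n$, any given $G_{a,b}$ has $\kappa\ge2^{n^{1/4}}/(4n^{3/2})$.*

These bounds are superpolynomial in $N$ whenever $\log N=n^{o(1)}$. The proofs are in Appendices A.4 and A.5.

### 4.4 Practical considerations

**Array size.** For $n=1000$ and $d=64$, the full array has about $6.3\cdot10^7$ entries. Here $r_*=45$, so a $45\times2836$ array separates almost every neighborhood without discarding any neighbor.

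**Feature scale.** Shrinking the features keeps the product bounded, but it triggers Proposition 4.1. In the Gaussian model, the favorable choice is unit expected squared norm together with normalization.

## 5 Conclusion and discussion

The quadratic size of SSMA is needed only for an exceptional set of inputs. Its normalization, introduced to stabilize training, can also change the conditioning from superpolynomial to polynomial.

The results have limits. Discrete or repeated features may lie in the exceptional set of Theorem 3.1. Theorems 4.2 and 4.3 concern the derivative, and we do not prove a quantitative separation bound for distant multisets. We have not optimized the power of $\ell$ or the exponent in $N^C$.

## References

[1] M. Keren Taraday, A. David, C. Baskin. Sequential signal mixing aggregation for message passing graph neural networks. arXiv:2409.19414, 2024.

[2] M. Zaheer et al. Deep sets. NeurIPS, 2017.

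[3] N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.

[4] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[5] A. Mattuck. The field of multisymmetric functions. *Proc. AMS*, 1968.

[6] H. Melánová, B. Sturmfels, R. Winter. Recovery from power sums. arXiv:2106.13981.

[7] L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. AMS*, 2002.

[8] A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*, 2024.

[9] A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[10] S. Lundqvist, A. Oneto, B. Reznick, B. Shapiro. On generic and maximal $k$-ranks of binary forms. *J. Pure Appl. Algebra*, 2019.

[11] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.

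[12] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 1979.

[13] J. Cahill, J. Iverson, D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.

[14] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. arXiv:2406.06984.

[15] W. Gautschi. How (un)stable are Vandermonde systems? In *Asymptotic and Computational Analysis*, 1990.

[16] M. Bafna, J.-T. Hsieh, P. Kothari, J. Xu. Polynomial-time power-sum decomposition of polynomials. FOCS, 2022.

[17] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[18] H. Montgomery, R. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

## A Proofs and extended theory discussion

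### A.1 Degeneration and monodromy

In Appendices A.1 and A.2, features are complex. For $q\ge1$, consider the linear map sending a polynomial $\delta$ of degree less than $q$ to $(\delta,\delta x,\delta x^2,\dots)$. Write block $k\ge0$ as $q+k(d-1)$ coefficients, starting at $z^0$. Let $A_{q,M}(x)$ be the first $M$ rows of its matrix.

**Lemma A.1.** *For $M\ge q$, there is a family $x_\tau$ such that the column space of $A_{q,M}(x_\tau)$ tends to the span of the last $q$ coordinate vectors as $\tau\to\infty$. Consequently,*
$$\det\,[A_{q,nq}(x_1)\ \cdots\ A_{q,nq}(x_n)]$$
*is a nonzero polynomial with integer coefficients, for every $n\ge1$.*

*Proof.* Put $g=(1+z)^{d-1}$. We first show that any $q$ consecutive rows of the matrix of $g$ are independent. Suppose they annihilate $\delta$.

If they lie in block $k$, then $\delta g^k$ has at most $k(d-1)$ terms and vanishes at $-1$ to order at least $k(d-1)$. By the Vandermonde determinant, a nonzero polynomial with $j$ terms has no nonzero root of multiplicity $j$. Hence $\delta=0$.

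Otherwise, they are the last $j$ rows of one block and the first $q-j$ rows of the next. The extreme coefficients of $g$ are nonzero, so the top $j$ and bottom $q-j$ coefficients of $\delta$ vanish. Again $\delta=0$.

Now take $x_\tau=\tau^Mg(\tau z)$ and substitute $\delta(\tau z)$ for $\delta$. This multiplies the row of $z^l$ in block $k$ by $\tau^{kM+l}$. These exponents increase strictly along the first $M$ rows. The minor formed by the last $q$ rows therefore dominates all other maximal minors, which proves convergence. The determinant statement follows by induction on $n$, taking $x_n=x_\tau$. $\square$

Let $\mathcal F$ be a finite-dimensional space of regular 1-forms on a nonempty Zariski open set $U\subseteq\mathbb C^d$. Call $(\omega,X)\in\mathcal F\times U^n$ a *regular pair* if the evaluation map $\mathcal F\to\mathbb C^{nd}$ at $X$ is onto, and each $x_i$ is a zero of $\omega$ with invertible Jacobian.

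**Lemma A.2.** *Suppose that a regular pair exists, and that evaluation at any two distinct points maps $\mathcal F$ onto $\mathbb C^{2d}$. Then there is no holomorphic map $X\mapsto Y(X)\in U^n$ on a nonempty open set such that $Y(X)$ is never a permutation of $X$ and*
$$\sum_ix_i^*\omega=\sum_iy_i^*\omega\qquad\text{for all }\omega\in\mathcal F. \tag{3}$$

*Proof.* The set $\{(\omega,x):\omega(x)=0\}$ is a vector bundle over $U$ of total dimension $\dim\mathcal F$. It dominates $\mathcal F$, because zeros with invertible Jacobian persist under perturbation. Over a dense Zariski open set $\mathcal V\subseteq\mathcal F$, it is therefore a finite unramified covering. Denote the local sheets by $\xi_1,\dots,\xi_\nu$.

Similarly, $\{(\omega,x,y):x\ne y,\ \omega(x)=\omega(y)=0\}$ is a vector bundle over an irreducible base. Its part over $\mathcal V$ is connected, so monodromy acts doubly transitively on the sheets. Hence it acts irreducibly on the vectors of $\mathbb C^\nu$ with sum zero.

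Suppose that $Y$ exists. The tuples $X$ that belong to a regular pair form a dense open set, so we may choose a regular pair $(\omega_0,X)$ with $X$ in the domain of $Y$. For $\omega$ near $\omega_0$, let $X(\omega)$ be the nearby tuple of zeros.

Since evaluation at $X(\omega)$ is onto, (3) shows that $dY$ is invertible there. Applying (3) to $\omega$ itself then shows that every point of $Y(X(\omega))$ is a zero of $\omega$. On a small ball in $\mathcal V$, both tuples thus consist of sheets, and (3) gives
$$\sum_j\gamma_j\,\xi_j^*\omega'=0\quad\text{for all }\omega'\in\mathcal F,\qquad \sum_j\gamma_j=0,\qquad\gamma\ne0.$$

By analytic continuation, the space of such relations is invariant under monodromy. By irreducibility it contains every vector with sum zero, so $\xi_1^*\omega'=\xi_2^*\omega'$ for all $\omega'$. Surjectivity at two points forces $d\xi_1=0$. Then an open subset of $\mathcal F$, and hence all of $\mathcal F$, has a common zero. This contradicts surjectivity. $\square$

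### A.2 Proof of Theorem 3.1

Let $\mathcal F_n$ be spanned by the differentials of the first $nd+1$ coefficients of $x,\ x^2/2,\ x^3/3,\dots$, viewed as functions of $x$. Their values at $x$ are the rows of $A_{d,nd+1}(x)$.

**Lemma A.3.** *The space $\mathcal F_n$ has a regular pair for every $n\ge3$.*

*Proof.* When evaluation at $X$ is onto, its kernel is a line, spanned by some $df$. Surjectivity together with nonsingularity of the Hessian of $f$ at $x_i$ is a Zariski open condition on $X$. By symmetry, it suffices to satisfy this condition for $i=1$.

*The case $n=3$.* Since $m_2=3d-1$, we may use all coefficients of $x^2$ and the first two of $x^3$. Put $\alpha=x(0)$ and $\beta=x'(0)$, and take
$$f(x)=\int_0^1x(z)^2\,dz+\alpha^2\beta.$$
The point $x_1=0$ is critical, with nonsingular Hessian.

Among real polynomials of degree less than $d$, let $W$ be the $L^2[0,1]$-orthogonal complement of the multiples of $z^2$. Then $(\alpha,\beta)$ are coordinates on $W$, and critical points of $f|_W$ are critical points of $f$. Moreover, $W$ is spanned by the orthogonal polynomials of degrees $d-2$ and $d-1$ for the weight $z^2$. Consecutive orthogonal polynomials have no common zero.

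On $W$ we have
$$f=c_1\alpha^2+2c_2\alpha\beta+c_3\beta^2+\alpha^2\beta,$$
with positive definite quadratic part. The equation $\partial_\beta f=0$ defines a parabola through the origin. Along it,
$$f=c_1\alpha^2-\frac{(2c_2\alpha+\alpha^2)^2}{4c_3}.$$
This quartic has a strict local minimum at $0$ and tends to $-\infty$ at both ends. We obtain critical points $x_2,x_3$ with $\alpha_2<0<\alpha_3$. Three points of a parabola are not collinear, so $x_2,x_3$ span $W$. They are therefore coprime, and at least one has degree $d-1$.

To prove surjectivity, suppose that $\sum_iA_{d,3d+1}(x_i)\delta_i=0$. Then $\delta_1+\delta_2+\delta_3=0$ and $\delta_2x_2+\delta_3x_3=0$. Hence $(\delta_2,\delta_3)=\lambda(x_3,-x_2)$ for a constant $\lambda$. The next row gives $\lambda\alpha_2\alpha_3(\alpha_2-\alpha_3)=0$, so $\delta=0$.

*From $n$ to $n+1$.* Let $M=(n+1)d+1$, and adjoin the point $x_\tau$ of Lemma A.1 to a solution $(f,X)$. The columns of the matrices $A_{d,M}(x_i)$ for $i\le n$, together with the last $d$ coordinate vectors, span a hyperplane annihilated by $f$. For large $\tau$, the columns belonging to all $n+1$ points span a nearby hyperplane. Its annihilator is close to $f$, so the Hessian at $x_1$ remains nonsingular. $\square$

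*Proof of Theorem 3.1.* In either part, suppose that the complex tuples admitting a second solution are Zariski dense. Then some component of the variety of pairs $(X,Y)$ with equal data and different multisets dominates the first factor. By generic smoothness, it has a local holomorphic section $Y(X)$. We show that this contradicts Lemma A.2.

(a) By Newton's identities, the first $nd+1$ entries of the array and the first $nd+1$ coefficients of the power sums $\sum_ix_i^k$ determine one another. Differentiation gives (3) for $\mathcal F_n$. Evaluation at $x\neq y$ is onto, since $\delta+\delta'=0$ and $\delta x+\delta'y=0$ imply $\delta=\delta'=0$. Lemma A.3 supplies a regular pair.

(b) Let $\mathcal F$ be spanned by the forms $d\log(t-x(z))$ for $(t,z)\in\mu_a\times\mu_b$, on the complement $U$ of their poles. Logarithmic differentiation gives (3).

Suppose that $\delta/(t-x)+\delta'/(t-y)$ vanishes on the grid. Since $a\ge2$, both $\delta+\delta'$ and $\delta y+\delta'x$ vanish on $\mu_b$. Since $b>2(d-1)$, they vanish identically. This proves surjectivity at two distinct points.

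For $1\le k\le a$, we have
$$\frac1a\sum_{t\in\mu_a}\frac{t^k\,\delta(z)}{t-x(z)}=\frac{x(z)^{k-1}\delta(z)}{1-x(z)^a}.$$
Take Fourier coefficients over $z\in\mu_b$, pull back by $x\mapsto\varepsilon x$, and divide by $\varepsilon^k$. For $k\le r_*$ we have $k(d-1)<b$, so these forms converge locally uniformly to the coefficients of $x^{k-1}\delta$ as $\varepsilon\to0$. Thus $nd+1$ of them converge to the defining basis of $\mathcal F_n$. The regular pair of Lemma A.3 persists for small $\varepsilon\ne0$, and gives a regular pair for $\mathcal F$.

In both cases, the exceptional set lies in a proper complex algebraic set, whose real points form a proper real algebraic set. Finally, a polynomial map with fewer than $nd$ outputs has fibers of positive dimension near every point of maximal rank. $\square$

### A.3 Proof of Theorem 4.2

From now on, features are real and $N$ is large. We use one interpolation estimate twice.

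**Lemma A.4.** *Let $\deg g<d$ and $|g(e^{\mathrm i\theta_0})|=\|g\|_\infty$. Let $\theta_1,\dots,\theta_J$ be distinct and within $H/d$ of $\theta_0$, where $J\ge6H>0$. Then*
$$\|g\|_\infty\le2\sum_{j=1}^J\lambda_j|g(e^{\mathrm i\theta_j})|,\qquad\lambda_j=\prod_{\substack{1\le k\le J\\k\ne j}}\frac{|\theta_0-\theta_k|}{|\theta_j-\theta_k|}.$$

*Proof.* Multiply $g$ by a phase so that its value at $e^{\mathrm i\theta_0}$ is nonnegative. Apply Lagrange interpolation to its real part, as a function of $\theta$. By Bernstein's inequality, the remainder is at most $\|g\|_\infty H^J/J!\le\|g\|_\infty/2$. $\square$

**Reduction to power sums.** Let $h(w,z)=\prod_i(1-wx_i(z))$. It has the same coefficients as $p_X$, and
$$\sum_{k\ge0}w^{k+1}R_k=-\frac{dh\,\delta}{h}.$$
On the event $\max_i\|x_i\|_\infty\le N$, the coefficient of $w^j$ in $1/h$ is at most $(nN)^j$ on the unit circle. Hence
$$\|R_k\|_\infty\le N^{C(k+1)}\,|dh\,\delta|,$$
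where the last norm is that of the coefficient array. It therefore suffices to find $K\le C\sqrt n\,\ell^3$ such that, for all $\delta$,
$$\eta:=\max_{k\le K}\|R_k\|_\infty\ge N^{-C\sqrt n\,\ell}\,|\delta|. \tag{4}$$
Rescaling the features by a polynomial factor costs only $N^{CK}$, so we may choose a convenient variance. Put $L=\lceil C\sqrt n\,\ell\rceil$ with $C$ large.

**Case 1: $d<4L$.** Take standard normal entries. The Carbery–Wright inequality [17] states that a nonzero real polynomial $P$ of degree at most $D$ in standard Gaussians satisfies
$$\Pr\big[|P|\le\varepsilon^D\|P\|_{L^2}\big]\le CD\varepsilon.$$
If $P$ has integer coefficients, its top Hermite coefficients show that $\|P\|_{L^2}\ge1$.

Let $q=2d$ and $A(x)=A_{q,2nq}(x)$. This matrix meets $r\le C\sqrt n$ blocks, and we take $K=r$. Introduce independent auxiliary features $x_{n+1},\dots,x_{2n}$, and let
$$\Delta=\det[A(x_1)\ \cdots\ A(x_{2n})].$$
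Let $v$ be the volume spanned by the columns of $A(x_1),\dots,A(x_{n-1})$, and let $\Pi$ project onto their orthogonal complement. Put
$$V(x)=\det\big(A(x)^{\mathsf T}\Pi A(x)\big),\qquad\bar V=\mathbb E_xV(x).$$
The Hadamard–Fischer inequality gives $\Delta^2\le v^2\prod_{j=n}^{2n}V(x_j)$.

Except with probability $CN^{-3}$, the following three bounds hold:

- $|\Delta|\ge N^{-Cnqr}$, by Lemma A.1 and Carbery–Wright.
- $\|A(x_j)\|\le N^{Cr}$ for all $j$, so that $v\le N^{Cnqr}$.
- $\prod_{j=n}^{2n}V(x_j)\le N^3\bar V^{n+1}$, by Markov's inequality conditional on $x_1,\dots,x_{n-1}$.

Together they give $\bar V\ge N^{-Cqr}$. The polynomial $V$ has degree at most $2qr$, and $\|V\|_{L^2}\ge\bar V$. A second application of Carbery–Wright gives
$$V(x_n)\ge N^{-Cqr}$$
except with probability $CN^{-3}$. By a union bound, we may assume this with any neighbor in the role of $x_n$.

Let $|\delta|=1$, and relabel so that $|\delta_n|\ge n^{-1/2}$. For $0\le j<d$, the vector $\sum_{i\le n}A(x_i)(z^j\delta_i)$ consists of coefficients of the polynomials $z^jR_k$ with $k<r$. Therefore
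$$|\Pi A(x_n)(z^j\delta_n)|\le\sqrt r\,\eta.$$

Let $\mathsf M$ denote Mahler measure. It is multiplicative and at least $1$ on monic polynomials, and it satisfies $2^{-\deg g}|g|\le\mathsf M(g)\le|g|$. The distance of $z^j\delta_n$ from the span of the lower shifts is thus at least $\mathsf M(\delta_n)\ge2^{-d}n^{-1/2}$. Complete these $d$ shifts to a basis by $d$ orthonormal vectors perpendicular to them. Comparing volumes yields
$$\sqrt{V(x_n)}\,\big(2^{-d}n^{-1/2}\big)^d\le(\sqrt r\,\eta)^dN^{Crd}.$$
Hence $\eta\ge2^{-d}N^{-Cr}$, which proves (4).

**Case 2: $d\ge4L$.** Take scale $1$, and let $\zeta_j=e^{2\pi\mathrm ij/d}$ for $0<j<d/2$. The values $x_i(\zeta_j)$ are independent standard complex Gaussians, so $\Pr[|x_i(\zeta_j)|^2>y]=e^{-y}$. Put $y=\frac12\log n$. By (1) and union bounds, with probability at least $1-C/N$:

- Every $\|x_i\|_\infty$ is at most $N$.
- For every $i$, any $L$ consecutive indices include one with $|x_i(\zeta_j)|^2\ge y+2$.
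- Every set $T_j=\{i:|x_i(\zeta_j)|^2>y+1\}$ has at most $L$ elements.
- At every $\zeta_j$, the values of distinct neighbors differ by at least $N^{-2}$.

Write $\|\delta\|_\infty=\max_i\|\delta_i\|_\infty$. Since $\delta$ is real, this maximum is attained by some $\delta_i$ at an angle $\theta_0\in[0,\pi]$. Choose $\zeta_j$ within angle $CL/d$ of $\theta_0$ such that $|x_i(\zeta_j)|^2\ge y+2$.

Let $z$ be within angle $N^{-6}$ of $\zeta_j$. By Bernstein's inequality, each feature value has moved by at most $N^{-4}$. Define
$$Q(t)=\Big(\frac t{x_i(z)}\Big)^{k_0}\prod_{i'\in T_j\setminus\{i\}}\frac{t-x_{i'}(z)}{x_i(z)-x_{i'}(z)}.$$
This polynomial equals $1$ at $x_i(z)$ and vanishes at the other values from $T_j$. At all remaining values, its modulus is at most $N^{CL}e^{-ck_0/\ell}$. The moduli of its coefficients sum to at most $N^{CL}$.

Take $K=k_0+L$. Expanding $\sum_{i'}\delta_{i'}(z)Q(x_{i'}(z))$ in terms of the $R_k(z)$ gives
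$$|\delta_i(z)|\le N^{CL}\big(\eta+e^{-ck_0/\ell}\|\delta\|_\infty\big).$$
Apply Lemma A.4 with $H=O(L)$ and $\lceil6H\rceil$ equally spaced points in this short arc. The weights are at most $N^{CL}$, so the same bound holds for $\|\delta\|_\infty$ with a larger constant. Taking $k_0=\lceil CL\ell^2\rceil$ absorbs the second term. Since $|\delta|\le\sqrt n\,\|\delta\|_\infty$, this proves (4).

**The condition number.** If $s\le c/\sqrt{n\ell}$, then (1) gives $\|x_i\|_\infty\le1/(2\sqrt n)$ for all $i$. The product rule gives $\sigma_{\max}\le N^Ce^{\sqrt n}$, which yields the upper bound on $\kappa$. Proposition 4.1 gives the lower bound. $\square$

### A.4 Proof of Theorem 4.3

The real part of $x_i(z)$ has variance at least $1/d$. With (1) and a union bound, we may therefore assume that
$$N^{-7}\le|t-x_i(z)|\le N\quad\text{on }\mu_a\times\mu_b,\text{ for all }i. \tag{5}$$
By (2), this gives $\sigma_{\max}\le N^C$. It also reduces the theorem to proving
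$$\|\delta\|_\infty\le N^C\eta,\qquad\text{where now }\eta=\max_{\mu_a\times\mu_b}|u_\delta|.$$

**Step 1: many crossings.** Let $L=\lceil C\ell\rceil$. A *window* is a run of $4L$ consecutive indices in $[1,d/2-1]$. Windows exist by the hypothesis on $d$.

Fix a neighbor $i$ and split a window into $L$ quadruples. At the first two points $\zeta_j,\zeta_{j+1}$ of a quadruple, $|x_i|-1$ has opposite signs with probability $2e^{-1}(1-e^{-1})>0.46$, independently across quadruples. When this happens, select the first angle between them at which $|x_i|=1$, and call it a *crossing*. Except with probability $e^{-cL}$, the window has at least $L/3$ crossings. They lie in $[2\pi/d,\pi-2\pi/d]$ and are at least $6\pi/d$ apart.

**Step 2: many isolated crossings.** Put $\rho=1/(100\sqrt n)$. Call a crossing *isolated* if, at that angle, every other neighbor is at distance at least $\rho$ from $x_i$.

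The Montgomery–Vaughan inequality [18] states that, for angles separated by $2\pi\gamma$ modulo $2\pi$,
$$\sum_{l=0}^{d-1}\Big|\sum_jc_je^{\mathrm il\theta_j}\Big|^2\ge(d-\gamma^{-1})\sum_j|c_j|^2.$$
Condition on $x_i$. Apply the inequality with $\gamma=2/d$ to any $k$ crossings and their negatives. It shows that the values of another neighbor at these crossings have real covariance at least $\frac14I_{2k}$. The probability that they fall in $k$ prescribed discs of radius $\rho$ is thus at most $(2\rho^2)^k$.

Let $M=\lceil L/6\rceil$. Sum over all sets of $M$ crossings, and over all assignments of an offending neighbor to each. By independence of the neighbors, the probability of $M$ nonisolated crossings is at most
$$2^L(2n\rho^2)^M\le2^{-L}.$$
With probability at least $1-C/N$, every neighbor therefore has $M$ isolated crossings in every window.

**Step 3: reading a pole from the grid.** Fix an isolated crossing of $x_i$, with value $t_*$ on the unit circle. Let $h=\rho/20$ and $J_0=1200$. Let $z$ be one of the $J_0$ points of $\mu_b$ nearest to the crossing. By (1), Bernstein's inequality and the lower bound on $b$,
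$$|x_i(z)-t_*|\le h,\qquad|x_{i'}(z)-t_*|\ge19h\quad(i'\ne i).$$

Let $K=O(\ell)$ be an integer to be chosen below. The lower bound on $a$ provides nodes $t_0,\dots,t_K\in\mu_a$ within $h$ of $t_*$, with $|t_k-t_{k'}|\ge c|k-k'|h/K$. For $\Omega(t)=\prod_k(t-t_k)$, partial fractions give
$$\sum_k\frac{u_\delta(t_k,z)}{\Omega'(t_k)}=-\sum_{i'}\frac{\delta_{i'}(z)}{\Omega(x_{i'}(z))}.$$
The spacing of the nodes implies
$$\sum_k\frac1{|\Omega'(t_k)|}\le\Big(\frac K{ch}\Big)^K\frac{2^K}{K!}\le(C/h)^K.$$
Moreover, $|\Omega(x_i(z))|\le(2h)^{K+1}$, while $|\Omega(x_{i'}(z))|\ge(18h)^{K+1}$ for $i'\ne i$. Therefore
$$|\delta_i(z)|\le C^K\eta+n\,9^{-K}\|\delta\|_\infty. \tag{6}$$

**Step 4: interpolation.** Let $\delta_i$ attain $\|\delta\|_\infty$ at $\theta_0\in[0,\pi]$. Choose a window whose angles are all within $32L/d$ of $\theta_0$. Its $M$ isolated crossings supply $J=J_0M$ points satisfying (6), in $M$ clusters. Each point is within angle $1/d$ of its crossing. Lemma A.4 applies with $H=33L$, because $J\ge200L\ge6H$.

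Measure angles in units of $1/d$. Points in one cluster are at least $1/b$ apart, and points in clusters $k$ positions apart are at least $k$ apart. For a point in cluster $k\in\{0,\dots,M-1\}$, the Lagrange weight is at most
$$\frac{H^{J-1}\,b^{J_0}}{\big(k!\,(M-1-k)!\big)^{J_0}}\le C^J(Hb)^{J_0}\le N^C.$$
Here we used $k!\,(M-1-k)!\ge(cM)^{M-1}$, $H=O(M)$ and $J=O(\ell)$. Hence
$$\|\delta\|_\infty\le N^C\big(C^K\eta+9^{-K}\|\delta\|_\infty\big).$$
The exponent in $N^C$ does not depend on $K$, or on the constants in the lower bounds for $a$ and $b$. Choose $K$ to be a large multiple of $\ell$, and then fix the constant in the lower bound for $a$. The second term is absorbed, and $\|\delta\|_\infty\le N^C\eta$ follows. $\square$

### A.5 Proof of Proposition 4.4

(a) Assume (5). We compare the size of $p_X$ near $z=\pm1$ with its size elsewhere.

For a standard complex Gaussian $\xi$ and $|t|=1$, Jensen's formula gives
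$$\mathbb E\log|t-\xi|=\frac12\int_1^\infty\frac{e^{-y}}y\,dy<0.19.$$
Thus $\mathbb E|t-\xi|^\alpha<e^{0.19\alpha}$ for some absolute $\alpha>0$. If $z$ is at angle at least $B/d$ from $\pm1$, then $\mathbb E|x_i(z)|^2=1$ and $|\mathbb E\,x_i(z)^2|\le\pi/(2B)$. By continuity in the covariance, a large constant $B$ ensures that $\mathbb E|t-x_i(z)|^\alpha\le e^{0.2\alpha}$. By independence, Markov's inequality and a union bound, with probability at least $1-1/N$,
$$|p_X|\le N^Ce^{0.2n}$$
at all such grid points.

At $z=1$, the feature values are standard real Gaussians $g$, and $\mathbb E\log|\mathrm i-g|=0.266\ldots$. Take $t_0\in\mu_a$ nearest to $\mathrm i$. Chebyshev's inequality gives $|p_X(t_0,1)|\ge e^{0.25n}$ with probability at least $1-C/n$.

Let $P$ be the maximum of $|p_X|$ on the grid. By (2) and (5), $\sigma_{\max}\ge N^{-C}P$. Now perturb only the first neighbor, by $\delta_1=(1-z^2)^j$ with $j=\lfloor(d-1)/2\rfloor$. Its coefficient norm is at least $1$, and its modulus is at most $(2B/d)^j$ within angle $B/d$ of $\pm1$. Consequently,
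$$\sigma_{\min}\le N^C\big(e^{0.2n}+(2B/d)^jP\big),\qquad\kappa^{-1}\le N^C\big(e^{-0.05n}+(2B/d)^j\big).$$
Since $d\ge C\ell$ is large, the claim follows.

(b) By (1), all neighbors satisfy $\|x_i\|_\infty\le1/2$. Apply Proposition 4.1.

(c) Bernstein's inequality gives $\|x\|_\infty\le2\max_{\mu_{7d}}|x|$. Šidák's inequality [19] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply it to the $14d$ conditions that the real and imaginary parts of $x$ on $\mu_{7d}$ have modulus at most $1/6$. This gives
$$\Pr\big[\|x\|_\infty\le1/2\big]\ge e^{-Cd}.$$
For $d\le c\log n$, this probability is at least $n^{-1/4}$. By Chernoff's bound, at least $\sqrt n$ neighbors are this small, with probability at least $1-C/n$. Almost surely $p_X$ has no zero on the grid, so Proposition 4.1 completes the proof. $\square$
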